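# Branch-and-bound on the compact linearization of graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract** For fixed $k$, best-bound Branch-and-Bound on the compact linearization solves Min-$k$-Cut on every connected $n$-vertex graph with $n^{k+1}(\log n)^{O(1)}$ nodes, whichever assignment variables are chosen for branching. On complete graphs, every such choice needs $\Omega(n^{k-1})$ nodes. With the usual linearization and $k\ge3$, there are graphs on which every such choice needs $2^{n^{1/7}}$ nodes, although both linearizations have root bound zero. The upper bound rests on an extension to fractional partitions, up to polylogarithmic factors, of the sharp bound on the number of near-minimum $k$-cuts.

**Keywords:** compact linearization – branch-and-bound – graph partitioning.

## 1 Introduction

The compact linearization of Liberti (2007) replaces the usual inequalities for 0-1 products (Fortet, 1960) by equations obtained from assignment constraints. Its main test case is the Graph Partitioning Problem (GPP), or Min-$k$-Cut. On this problem it saves Branch-and-Bound (BB) nodes: Table 1 of that paper reports 44874 nodes against 400020 on one instance. Yet both linearizations have root bound zero on every graph, so any gain arises inside the tree. We ask how large this gain can be, and whether it depends on the branching rule.

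For fixed $k$, the GPP is polynomially solvable (Goldschmidt and Hochbaum, 1994). Let $\lambda_k$ be its optimal value. Gupta et al. (2022) proved that there are $O(n^{\alpha k})$ $k$-cuts of cost at most $\alpha\lambda_k$, and gave a randomized algorithm running in time $n^k(\log n)^{O(1)}$. See (Li and Vaughn, 2026; Vaughn, 2026) for faster special-purpose algorithms. Cong and Xu (2026) sharpened the count to $O(n^{\lfloor\alpha k\rfloor})$.

Dey et al. (2023) bounded BB trees for random integer programs by counting near-optimal 0-1 points, and we use their reduction. The counting results above do not give the right exponent in it, because a BB node may survive on the strength of a fractional partition. The rounding of Kleinberg and Tardos (2002) respects the variables fixed at a node, but it can almost double the cost, and hence the exponent.

Our main result (Theorem 2) removes this loss. On a connected graph, $n^{\lfloor\alpha k\rfloor}(\log n)^{O(1)}$ 0-1 matrices suffice to match the integer entries of all *fractional* partitions of cost at most $\alpha\lambda_k$. Consequently, best-bound BB on the compact linearization needs $n^{k+1}(\log n)^{O(1)}$ nodes under every variable branching rule. This exponent is within two of what the best rule can guarantee. For $k\ge3$, no such rule is polynomial on the usual linearization. We know of no earlier polynomial bound on BB for this formulation.

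Section 2 contains the lower bound for the usual linearization, and Section 3 the counting theorem. Section 4 derives the bounds on BB for the compact linearization.

We use the following conventions. (a) The integer $k\ge2$ and the real $\alpha\ge1$ are fixed, and implied constants depend only on them. (b) $\tilde O(g)$ means $O(g\,(\log n)^{O(1)})$. (c) $G=(V,H)$ is a connected graph with $n\ge k$ vertices. Parallel edges, and hence integer weights, are allowed. (d) $\delta(U)$ is the set of edges of $G$ leaving $U\subseteq V$.

## 2 Usual linearization

Let $x_{ih}=1$ if vertex $i$ belongs to cluster $h$. The GPP is

$$\min\sum_{\{i,j\}\in H}\sum_{h\ne l}x_{ih}x_{jl}\quad\text{s.t.}\quad\sum_{h}x_{ih}=1\ \ (i\in V),\quad\sum_{i}x_{ih}\ge1\ \ (h\le k),\quad x\in\{0,1\}^{V\times k}.\tag{1}$$

Both linearizations replace $x_{ih}x_{jl}$ by a continuous variable $w_{ijhl}\ge0$. The usual one adds $w_{ijhl}\le x_{ih}$, $w_{ijhl}\le x_{jl}$ and $w_{ijhl}\ge x_{ih}+x_{jl}-1$. In its relaxation, an edge $\{i,j\}$ therefore costs

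$$\sum_{h\ne l}\max(0,\ x_{ih}+x_{jl}-1).\tag{2}$$

A *BB tree* is a binary tree in which each internal node fixes a previously free variable $x_{ih}$ to 0 in one child and to 1 in the other. The *bound* of a node is the optimal value of its relaxation, or $+\infty$ if this is infeasible. The tree is *complete* if every leaf has bound greater than $\lambda_k-1$. Any finished BB run on (1) gives a complete tree, even if it rounds its bounds up.

The next proof uses an adversary argument in the manner of Jeroslow (1974).

**Theorem 1.** *Let $k\ge3$. For infinitely many $n$ there is a simple connected graph with $n$ vertices on which every complete BB tree for the usual linearization has at least $2^{n^{1/7}}$ nodes.*

*Proof.* Let $m$ be large and $\ell=\lceil2\log_2m\rceil$. The graph consists of $m$ *gadgets*. Gadget $a$ has a core clique and, for each $b\ne a$, an *arm* $(a,b)$, which is a sequence of $\ell$ cliques. All cliques have $m$ vertices. The first clique of each arm is completely joined to the core, and consecutive cliques are completely joined. For each pair $a\ne b$, a single edge, called a *link*, joins the last cliques of the arms $(a,b)$ and $(b,a)$.

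We have $n\le m^3\ell$. A cut that splits a gadget has at least $m$ edges, and any other cut contains at least $m-1$ links. Hence $\lambda_k\ge m-1$.

For $0<t\le1/2$, let $p(h,t)$ be the vector with entry $1-t$ in position $h$ and $t/(k-1)$ elsewhere. Since $k\ge3$, the cost (2) is zero between $p(h,t)$ and $p(h,t')$ whenever $1/2\le t/t'\le2$. It is also zero between two vectors whose entries are all at most $1/2$. Between the $h$-th unit vector and $p(h,t)$, it equals $t$.

Suppose that at most $q=\lfloor\sqrt m\rfloor$ gadgets have each been assigned, as a whole, to a cluster. Extend this assignment as follows. If gadget $a$ is in cluster $h$ and gadget $b$ is unassigned, give the vector $p(h,2^{-s})$ to the $s$-th clique of arm $(b,a)$, for $s=1,\dots,\ell$. Give $(1/k,\dots,1/k)$ to all remaining vertices. The resulting point is feasible, since an unassigned core contributes at least 1 to every cluster. Only links incident with assigned gadgets have positive cost, and the total is at most

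$$\binom q2+qm2^{-\ell}\le\frac m2+1\le\lambda_k-1.$$

A node whose fixings all concern the assigned gadgets, and agree with their assignment, is therefore not a leaf.

Now descend from the root. If the branching variable lies in an assigned gadget, move to the child that agrees with the assignment. If it is a variable $x_{ih}$ in an unassigned gadget, either child may be chosen: assign the gadget to $h$ or to another cluster accordingly. Every descent offers at least $q$ such choices, so the tree has at least $2^q$ nodes. Finally, $q\ge n^{1/7}$ for large $m$. □

## 3 Compact linearization

The compact linearization adds, for each edge $\{i,j\}$,

$$\sum_hw_{ijhl}=x_{jl}\quad(l\le k),\qquad\sum_lw_{ijhl}=x_{ih}\quad(h\le k).\tag{3}$$

We impose the equations at both ends of every edge, as the correction by Mallach (2018) to the original conditions requires.

A *fractional partition* is a nonnegative $V\times k$ matrix $x$ whose rows $x_i$ sum to 1. Under (3), the least possible cost of the edge $\{i,j\}$ is

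$$d(i,j)=1-\sum_h\min(x_{ih},x_{jh})=\tfrac12\|x_i-x_j\|_1.$$

We call this the *length* of the edge. Note that $\|x_i-x_j\|_\infty\le d(i,j)\le1$. The relaxed objective is thus that of Călinescu et al. (2000):

$$c(x)=\sum_{\{i,j\}\in H}d(i,j)=\frac12\sum_h\int_0^1\bigl|\delta(\{i:x_{ih}>\theta\})\bigr|\,d\theta.\tag{4}$$

Call $x$ *cheap* if $c(x)\le\alpha\lambda_k$. A matrix $y\in\{0,1\}^{V\times k}$ *matches* $x$ if $y_{ih}=x_{ih}$ whenever $x_{ih}\in\{0,1\}$. We do not require $y$ to be feasible in (1).

**Theorem 2.** *For every connected graph there is a family of $\tilde O(n^{\lfloor\alpha k\rfloor})$ 0-1 matrices such that each cheap fractional partition is matched by one of them.*

The exponent is best possible for $k\ge3$. Indeed, the cycle has $\lambda_k=k$ and $\Omega(n^{\lfloor\alpha k\rfloor})$ cheap integer assignments, each matched only by itself.

We prove Theorem 2 by encoding a matching matrix. The code contains at most $r=\lfloor\alpha k\rfloor$ items with $\tilde O(n)$ possible values, each charged to its own set of edges of total length nearly $\lambda_k/k$. The rest of the code has $\tilde O(1)$ possible values.

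The threshold $\lambda_k/k$ is taken from Gupta et al. (2022), and the use of tree packings from Karger (2000). Lokshtanov et al. (2020) combined sampling, spanning trees and a decomposition into pieces that small cuts cannot split evenly, in order to approximate Min-$k$-Cut. We use the same three kinds of tool.

### 3.1 Sampling

**Lemma 1.** *It suffices to prove Theorem 2 when $\lambda_k=O(\log n)$ and $\lambda_k=O(\lambda_2)$.*

*Proof.* Fix a small rational $\eta>0$. Replicating every edge the same large number of times does not change the cheap points. We may thus assume that $\eta\lambda_k/k$ is an integer, and that the number $p$ below is at most 1.

Starting from $\{V\}$, split a part whenever the subgraph it induces has a cut with fewer than $\lambda_k/k$ edges. By the definition of $\lambda_k$, this stops with fewer than $k$ parts. Join the parts in a path by bundles of $\eta\lambda_k/k$ new parallel edges. The resulting graph $G_1$ has $\lambda_2(G_1)\ge\eta\lambda_k/k$, and each cost $c(x)$ has increased by at most $\eta\lambda_k$.

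By the sampling theorem of Karger (1999), there is an absolute constant $C$ with the following property. If $p=C\ln n/(\eta^2\lambda_2(G_1))\le1$, then $G_1$ has a spanning subgraph $G'$ in which every cut has size within a factor $1\pm\eta$ of $p$ times its size in $G_1$. By (4), the same holds for every cost $c(x)$. Hence

$$(1-\eta)p\lambda_k\le\lambda_k(G')\le(1+\eta)^2p\lambda_k=O(\log n),\qquad\lambda_2(G')\ge(1-\eta)p\eta\lambda_k/k.$$

A point that is cheap in $G$ costs at most $\alpha'\lambda_k(G')$ in $G'$, where $\alpha'=(\alpha+\eta)(1+\eta)/(1-\eta)$. For small $\eta$ we have $\lfloor\alpha'k\rfloor=\lfloor\alpha k\rfloor$. □

We assume these two bounds for the rest of the section. Put $L=\lceil\lambda_k/k\rceil=O(\log n)$. Fix $0<\varepsilon<1/8$ such that $2/\varepsilon$ is an integer and

$$\frac{\alpha k}{1-4\varepsilon}<r+1.\tag{5}$$

### 3.2 Connectivity classes

Let $W$ be a subgraph of $G$, not necessarily spanning. Two vertices of $W$ are equivalent if they are equal or are joined by $L$ edge-disjoint paths in $W$. By Menger's theorem this is an equivalence relation, and we refer to its classes as the *classes* of $W$. An edge of $G$ is *missing* from $W$ if it has an endpoint in $W$ but is not an edge of $W$.

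**Lemma 2.** *If $b$ edges are missing from $W$, then $W$ has $O(b+1)$ classes, and each class $C$ satisfies $|\delta(C)|=O((b+1)L)$.*

*Proof.* Take a cut tree of $W$ (Gomory and Hu, 1961) and contract its edges of weight at least $L$. The nodes of the resulting tree are the classes. Each tree edge defines a cut of $W$ with at most $L-1<\lambda_k/k$ edges. Mark the nodes that contain an endpoint of a missing edge. There are at most $2b$ of these.

Suppose that the tree has at least $k$ nodes. Any $k-1$ unmarked nodes, together with the rest of $V$, form a partition into $k$ nonempty clusters. Every edge of $G$ between these clusters belongs to $W$, and lies in the cut of a tree edge incident with one of the $k-1$ nodes. Since there are at least $\lambda_k$ such edges of $G$, these nodes are incident with more than $k$ tree edges.

It follows that there are at most $k-2$ unmarked leaves, and that there is no path of $k-1$ unmarked nodes of degree two. By the first fact, $O(b+1)$ nodes are marked or have degree other than two. The other nodes form $O(b+1)$ paths, which have bounded length by the second fact. This bounds the number of classes.

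Finally, each edge of $\delta(C)$ is either missing or lies in the cut of a tree edge. □

### 3.3 Regions and orders

We use the following theorem of Räcke (2002). There is a rooted tree of height $O(\log n)$ with leaf set $V$ that has this property: if the edge above a node with leaf set $X$ is given capacity $|\delta(X)|$, then every multicommodity flow between leaves that is feasible in the tree can be routed in $G$ with congestion $\tilde O(1)$. We may assume that each internal node has at least two children, and we identify nodes with their leaf sets.

Apply the max-flow min-cut theorem in this tree. It shows that every $S\subseteq V$ can be separated from $V\setminus S$ by tree edges of total capacity $\tilde O(1)\,|\delta(S)|$.

**Lemma 3.** *There are an integer $P=\tilde O(1)$ and a rooted tree of height $O(\log n)$ with the following properties. Its nodes are at most $2n$ subsets of $V$, called regions. The root is $V$, the leaves are the singletons, and the children of a region partition it. Moreover:*

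*(a) every region $X$ other than a singleton has $|\delta(X)|\le P$;*

*(b) for every cheap $x$ and every such $X$, all but at most $P$ children of $X$ can be declared "ordinary" so that $\|x_i-x_j\|_\infty\le\varepsilon$ for all $i,j$ in the union of the ordinary children.*

*Proof.* Let $x$ be cheap. For each $h$ and each integer $0\le t<2/\varepsilon$, equation (4) gives a threshold $\theta\in(t\varepsilon/2,(t+1)\varepsilon/2)$ such that $S=\{i:x_{ih}>\theta\}$ has $|\delta(S)|\le4c(x)/\varepsilon=O(\log n)$. If $\|x_i-x_j\|_\infty>\varepsilon$, then one of these $O(1)$ sets separates $i$ from $j$.

In Räcke's tree, all these sets are separated from their complements by a set $F$ of tree edges of total capacity at most $P$. Here $P=\tilde O(1)$ does not depend on $x$. Since $G$ is connected, all capacities are at least 1, so $|F|\le P$.

Contract the tree edge above every non-singleton $X$ with $|\delta(X)|>P$. The resulting tree does not depend on $x$ and satisfies (a), and no edge of $F$ has been contracted. Declare a child $Y$ of $X$ ordinary if $F$ contains neither the edge above $Y$ nor an edge below $Y$. Vertices of ordinary children are joined by tree paths avoiding $F$, which gives (b). □

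**Lemma 4.** *There are $O(\log n)$ linear orders of $V$ such that:*

*(a) in each of them, every $U\subseteq V$ is a union of at most $|\delta(U)|+1$ intervals;*

*(b) for every cheap $x$, one of them satisfies $\sum\|x_i-x_j\|_\infty=O(1)$, where the sum is over consecutive vertices $i,j$.*

*Proof.* By the theorem of Nash-Williams (1961) and Tutte (1961), $G$ has $\max(1,\lfloor\lambda_2/2\rfloor)\ge\lambda_2/3$ edge-disjoint spanning trees. Take a depth-first preorder of each. The tree paths between consecutive vertices use each tree edge at most twice in total, which gives (a). For (b), one of the trees has length at most $3c(x)/\lambda_2=O(1)$. □

### 3.4 Decomposition

Fix a cheap $x$. A vertex set is *mixed* if it contains $i,j$ with $x_{ih}=1$ and $x_{jh}=0$ for some $h$. It is *$h$-neutral* if $0<x_{ih}\le1-\varepsilon$ for all its vertices $i$.

**Lemma 5.** *To each cheap $x$ one can associate a partition of $V$ into "cells", and a grouping of the cells into at most $r+1$ "zones", such that:*

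*(a) only $\tilde O(n^r)$ different systems of cells and zones occur as $x$ varies;*

*(b) no cell is mixed, and each cell $C$ is a singleton or has $|\delta(C)|=\tilde O(1)$;*

*(c) for every zone $Z$ and every $h$, either no $i\in Z$ has $x_{ih}=1$, or no $i\in Z$ has $x_{ih}=0$, or all but $\tilde O(1)$ cells of $Z$ are $h$-neutral.*

*Proof.* Fix an order on the vertices and on the children of each region. We proceed in rounds, maintaining a subgraph $W$ of $G$. Initially $W=G$. By the classes of a region $X$ we mean the classes of the subgraph $W[X]$ induced by the vertices of $X$ still in $W$.

If no class of $V$ is mixed, these classes become cells and we stop. Otherwise, let $X$ be a minimal region with a mixed class. Then $X$ is not a singleton, and no child of $X$ has a mixed class.

Call a class $C$ of $X$ *large* if it meets more than $P$ children of $X$. A large class meets an ordinary child. Let $z(C)$ be the first vertex of $C$ in the first ordinary child that $C$ meets. The round takes one of two forms.

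*Case 1: some vertex $v$ of a large class $C$ has $\|x_v-x_{z(C)}\|_\infty\ge1-3\varepsilon$.*

Choose $L$ edge-disjoint simple paths from $v$ to $z(C)$ in $W[X]$, by a fixed rule depending only on $W[X]$, $v$ and $z(C)$. Truncate each path as soon as it has met $P+1$ children of $X$. A truncated path either reaches $z(C)$ or meets $P+1$ children. In both cases it contains a vertex of an ordinary child, so by Lemma 3(b) its length is at least $1-4\varepsilon$.

For every non-singleton child met by the truncated paths, make its classes cells and delete its vertices from $W$. Then delete the remaining edges of the truncated paths. These edges join singleton children, so there are at most $P$ on each path. The number of missing edges grows by at most $L(P+1)P+LP$.

Record $v$, the region $X$, and the position of the child containing $z(C)$ among the children meeting $C$. The region is one of the $O(\log n)$ regions containing $v$, and the position is at most $P+1$. The record therefore has $\tilde O(n)$ possible values.

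*Case 2: there is no such vertex.*

Make the classes of all children of $X$ cells. Form a new zone from the cells of those children whose remaining vertices all lie in large classes of $X$. Delete all vertices of $X$ from $W$. Since $X$ has a mixed class, the deleted edges include $L$ edge-disjoint paths of length at least 1. The number of missing edges grows by at most $P$.

Record $X$, which has at most $2n$ possible values.

At the end, all cells not yet placed in a zone form one further zone $Z_0$.

*Proof of (a).* Each round deletes edges of total length at least $(1-4\varepsilon)L\ge(1-4\varepsilon)\lambda_k/k$, and no edge is deleted twice. By (5) there are at most $r$ rounds. Given $W$, the case and the record determine the next graph, the new cells and the new zone, without reference to $x$. This proves (a).

*Proof of (b).* At all times $\tilde O(1)$ edges are missing from $W$. By Lemma 3(a), the same is true of $W[Y]$ for each non-singleton region $Y$. Lemma 2 then shows that every region has $\tilde O(1)$ classes, and that each class is a singleton or has a boundary of size $\tilde O(1)$. No cell is mixed, by the stopping rule and the minimality of $X$.

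*Proof of (c).* The zone $Z_0$ receives the final classes of $V$, and the classes of at most $L(P+1)$ children in each round of Case 1. In a round of Case 2, it receives the classes of the children that meet a class of $X$ which is not large. There are $\tilde O(1)$ such classes of $X$, each meeting at most $P$ children. Thus $Z_0$ has only $\tilde O(1)$ cells, and (c) holds for it.

Let $Z$ be a nonempty zone formed in Case 2, and put $z=z(C)$ for some large class $C$ of that round. Each $v\in Z$ lies in a large class $C'$, so

$$\|x_v-x_z\|_\infty\le\|x_v-x_{z(C')}\|_\infty+\|x_{z(C')}-x_z\|_\infty<1-2\varepsilon.$$

If $x_{zh}\le2\varepsilon$, then no $v\in Z$ has $x_{vh}=1$. If $x_{zh}\ge1-2\varepsilon$, then no $v\in Z$ has $x_{vh}=0$. Otherwise every ordinary child of $X$ is $h$-neutral, and the at most $P$ other children contain $\tilde O(1)$ cells. □

### 3.5 Encoding

*Proof of Theorem 2.* Given a cheap $x$, specify its cells and zones from Lemma 5, and an order satisfying Lemma 4(b). There are $\tilde O(n^r)$ possibilities. There are at most $(r+1)k$ pairs consisting of a zone $Z$ and an index $h$. It thus suffices to specify the entries $y_{ih}$, $i\in Z$, for one such pair with $\tilde O(1)$ further possibilities.

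In the first two cases of Lemma 5(c), a constant value will do. In the third case, list the vertices of $Z$ in the chosen order. Split the list into *blocks*, that is, maximal runs of vertices from the same cell, and number the blocks consecutively. By Lemmas 4(a) and 5(b), each cell gives $\tilde O(1)$ blocks. Hence at most $s=\tilde O(1)$ blocks fail to be $h$-neutral, where $s$ does not depend on $x$.

Call a block *high* if it contains a vertex with $x_{ih}=1$, and *low* if it contains a vertex with $x_{ih}=0$. No block is both, since cells are not mixed.

Consider the maximal intervals of block numbers that contain no low block and no $h$-neutral block. Keep those that contain a high block, and let $A$ be their union. Between any two kept intervals lies a vertex with $x_{ih}\le1-\varepsilon$. By Lemma 4(b), the number of kept intervals is therefore $O(1)$.

Let $B$ be the set of numbers of low blocks. Then $A\cap B=\emptyset$ and $|A|,|B|\le s$. We separate $A$ from $B$ by reduction modulo a small prime, as in Fredman et al. (1984). The positive integer

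$$\prod_{a\in A,\ b\in B}|a-b|\le n^{s^2}$$

has at most $s^2\log_2n$ prime divisors, so some prime $p=\tilde O(1)$ does not divide it. Set $y_{ih}=1$ exactly when the number of the block containing $i$ is congruent modulo $p$ to an element of $A$. This gives 1 on every high block and 0 on every low block, as required.

These entries are determined by $p$ and, for each of the $O(1)$ kept intervals, by its length and the residue of its first element. There are $\tilde O(1)$ possibilities. □

## 4 Applications

We now turn Theorem 2 into bounds on tree size, first for (1) and then for its constrained variants. We close with a lower bound that holds for all branching rules.

### 4.1 Graph partitioning

**Corollary 1.** *In any BB tree for the compact linearization of (1) on a connected graph, $\tilde O(n^{\lfloor\alpha k\rfloor+1})$ nodes have bound at most $\alpha\lambda_k$. This remains true if further linear constraints are added to the relaxation at any of the nodes.*

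*Proof.* The relaxation at such a node has an optimal solution whose $x$-part is cheap. A matrix $y$ matching it agrees with all variables fixed by branching at that node. A given $y$ agrees with only one child of each internal node. It therefore serves only nodes on a single path, which has at most $nk+1$ nodes. Now apply Theorem 2. □

**Corollary 2.** *On a connected graph, BB with best-bound node selection solves the compact linearization of (1) with $\tilde O(n^{k+1})$ nodes, for every rule that branches on the variables $x_{ih}$.*

*Proof.* Best-bound selection never branches on a node whose bound exceeds the optimal value (Dey et al., 2023, Lemma 1). Corollary 1 with $\alpha=1$ thus bounds the number of internal nodes. □

The estimate does not depend on the edge weights. It applies in particular to the graphs of Theorem 1.

Arbitrary node selection can also be allowed, if a starting solution of value at most $\alpha\lambda_k$ is available. Corollary 1 then gives $\tilde O(n^{\lfloor\alpha k\rfloor+1})$ nodes. The heuristic of Saran and Vazirani (1995) provides $\alpha=2-2/k$, and hence $\tilde O(n^{2k-1})$ nodes for depth-first search.

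### 4.2 Side constraints

Suppose that linear constraints are added to (1), such as the cardinality constraints of Liberti (2007, Sect. 4.1.2). Let $f^*$ be the new optimal value, while $\lambda_k$ still denotes the optimal value of (1). If $f^*\le\alpha\lambda_k$ for a fixed $\alpha$, the same argument shows that best-bound BB needs $\tilde O(n^{\lfloor\alpha k\rfloor+1})$ nodes. The side constraints enter this estimate only through the ratio $f^*/\lambda_k$.

### 4.3 Complete graphs

**Theorem 3.** *Let $n\ge2k^2$ and $t=\lfloor n/(2k)\rfloor$. On the complete graph with $n$ vertices, every complete BB tree for the compact linearization of (1) has at least $\binom t{k-1}=\Omega(n^{k-1})$ nodes.*

*Proof.* Here $\lambda_k=(k-1)n-\binom k2$. Suppose that $s\le t$ vertices have been assigned to clusters, at most $k-2$ of them outside cluster 1. Give each unassigned vertex the value $1/(n-s)$ in every cluster $h\ge2$, and the remainder in cluster 1. This point is feasible.

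The edges incident with vertices assigned outside cluster 1 cost at most $(k-2)n$. The other edges cost at most $s(k-1)\le n/2$. The total is at most $\lambda_k-1$. A node whose fixings all concern the assigned vertices, and agree with their assignment, is therefore not a leaf.

Descend from the root, following the assignment whenever the branching variable belongs to an assigned vertex. At a variable $x_{ih}$ of an unassigned vertex there are two moves. The first assigns $i$ to cluster 1. The second leads to the other child: it assigns $i$ to cluster $h$ if $h\ne1$, and to cluster 2 if $h=1$.

Consider the sequences of at most $t$ moves that end with their $(k-1)$-th move of the second kind. There are $\binom t{k-1}$ of them. Each can be carried out, and different sequences end at different nodes. □

## 5 Conclusion

For graph partitioning with a fixed number $k\ge3$ of clusters, the choice of linearization decides whether variable branching can have polynomial worst-case complexity. With the usual linearization, no branching rule does. With the compact linearization and best-bound selection, every rule does on connected graphs, with a worst-case tree size between $\Omega(n^{k-1})$ and $\tilde O(n^{k+1})$.

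We have not determined the exact exponents for the best and the worst rule, nor whether the logarithmic factors in Theorem 2 are needed. The estimates are asymptotic and do not predict node counts on small instances.
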